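# Simulated Annealing with an Energy Function that is Rough in Time: the Critical Exponent 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how irregularly the energy function of the Simulated Annealing algorithm may depend on time if a Sobolev inequality is still to control the density of the algorithm with respect to the current Gibbs measure. Let $\omega$ be a modulus of continuity of $t\mapsto\beta_tU_t$, with time measured in units of the Sobolev constant. We show that density bounds independent of the state space hold if and only if $\int_0^1\omega(r)^2r^{-3/2}dr<\infty$. Thus Hölder continuity of any order larger than $1/4$ suffices, and order $1/4$ does not. When the integral is finite, the density is bounded pointwise from above and from below. We deduce convergence under logarithmic cooling and exponential bounds on entrance times.

**Keywords:** Simulated Annealing, Sobolev inequalities, Young integral, inhomogeneous Markov processes

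**Short title:** Simulated Annealing with Rough Energy

## 1 Introduction

Simulated Annealing (SA) searches for the minima of a function $U$ on a finite set $X$ by running a Metropolis process $Y_t$ whose inverse temperature $\beta_t$ grows slowly. It works as long as the law of $Y_t$ keeps up with the Gibbs measure $\pi_t$. Hajek (1988) found the fastest admissible cooling, and Holley and Stroock (1988) bounded the density $f_t(y)=P(Y_t=y)/\pi_t(y)$ by means of Sobolev inequalities.

Frigerio and Grillo (1993) allowed the energy $U=U_t$ to move. For this model Löwe (1996) bounded $f_t$ in $L^2(\pi_t)$ and estimated entrance times into typical sets. The state space enters his basic estimate only through the Sobolev inequality, which matters when $X$ is large. The proof differentiates $\|f_t\|^2_{L^2(\pi_t)}$ and therefore requires a bound on $\partial_tU_t$.

Related restrictions appear in later work. Saloff-Coste and Zúñiga (2011) use Nash inequalities for inhomogeneous chains under the hypothesis of stability, a two-sided pointwise bound on an evolving law which is in general hard to verify. Dembo, Huang and Zheng (2019) obtain heat kernel estimates when the reversing measures increase in time, or when their logarithms have bounded variation in the supremum norm on dyadic time intervals. They and Huang and Kumagai (2016) also show that oscillating weights can destroy such estimates. The recent annealing bounds of He et al. (2026) and Costa et al. (2026) measure the motion of $\pi_t$ by a flux or by a rate of variation.

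An energy that describes a fluctuating environment, however, need not have a derivative or finite variation. A fitness function driven by a Brownian or fractional Brownian path has neither. So how much regularity in time does the algorithm need?

We give an exact answer. Suppose that the instantaneous generators satisfy a Sobolev inequality with exponent $p$ and constant $T$, and that $\beta_tU_t$ changes by at most $\omega(r)$ during a time $rT$. Put

$$\Theta(\omega)^2:=\int_0^1\frac{\omega(r)^2}{r^{3/2}}\,dr. \tag{1}$$

If $\Theta(\omega)<\infty$, then $K^{-1}\le f_t\le K$ everywhere after a waiting time $T$, where $K$ depends only on $p$ and $\Theta(\omega)$ (Theorem 3.7). The changes of the energy need not be small, and no regularity in space is assumed. If $\Theta(\omega)=\infty$, there are examples on a path in which the law of $Y_t$ stays almost singular to $\pi_t$ for all $t\ge T$ (Theorem 4.2).

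The reason for (1) is a ratchet effect (see Reimann (2002)). A travelling wave in the energy, with period $r$, wavelength $\sqrt r$ and height $\omega(r)$, transports the process at a speed of order $\omega(r)^2/\sqrt r$. The integral adds these speeds over all scales. Our positive result says that no state space allows anything essentially worse. Under parabolic scaling the exponent matches the Young regime for diffusions with distributional drift, see Flandoli, Issoglio and Russo (2017) and Kremp and Perkowski (2023). There the regularity is imposed in the space variable.

Section 2 describes the model and proves a weighted estimate for its Dirichlet forms. Section 3 contains the density bounds and their consequences for cooling schedules and entrance times. Section 4 shows that the integral condition is necessary.

## 2 The Model

Let $q$ be an irreducible stochastic matrix on a finite set $X$, reversible with respect to a probability measure $\pi$. We assume that $H_t:=\beta_tU_t$ is continuous in $t$. For $x\ne y$ put

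$$q_t(x,y)=q(x,y)e^{-(H_t(y)-H_t(x))^+},\qquad [L_tu](x)=\sum_{y\neq x}q_t(x,y)(u(y)-u(x)).$$

The algorithm $Y_t$ is the Markov process whose transition matrices solve $\partial_tP_{s,t}=P_{s,t}L_t$, $P_{s,s}=1$.

The operator $L_t$ is reversible for $\pi_t=\pi e^{-H_t}/Z_t$. We write $\langle\cdot\rangle_t$, $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_{p,t}$ for the mean, scalar product and $L^p$-norm under $\pi_t$, and $\lambda_t$ for the spectral gap. The Dirichlet form is a sum over unordered edges,

$$\mathcal E_t(u,v)=-\langle u,L_tv\rangle_t=\sum_{\{x,y\}}\varrho_t(x,y)(u(x)-u(y))(v(x)-v(y)),$$

where $\varrho_t(x,y)=\pi(x)q(x,y)e^{-\max(H_t(x),H_t(y))}/Z_t$. For any initial time and initial law, the density $f_t(y)=P(Y_t=y)/\pi_t(y)$ satisfies

$$\frac{d}{dt}\langle f_t,v\rangle_t=-\mathcal E_t(f_t,v)\qquad\text{for all }v:X\to\mathbb R. \tag{2}$$

We measure changes of the energy by $d(s,t):=\max(H_t-H_s)-\min(H_t-H_s)$. From the formulas for $\pi_t$ and $\varrho_t$,

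$$|\log(\pi_t/\pi_s)|\le d(s,t),\qquad |\log(\varrho_t/\varrho_s)|\le d(s,t). \tag{3}$$

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Concavity and a change of variables give, for $0<r\le1$,

$$\omega(r)\le2\Theta(\omega)r^{1/4},\qquad \Theta(\omega(r\,\cdot))\le\Theta(\omega)r^{1/4}. \tag{4}$$

Moreover $\Theta(\omega)^2$ is comparable, up to absolute constants, with $\sum_{j\ge0}2^{j/2}\omega(2^{-j})^2$ and with $\sum_{j\ge0}2^{j}\omega(4^{-j})^2$.

To obtain pointwise bounds we shall conjugate the generators by weights, as in Davies (1987). As we make no geometric assumptions on $X$, we use excessive functions as weights. They are controlled by a Hardy inequality, compare Fitzsimmons (2000).

**Lemma 2.1** *Fix $t$, $\tau>0$, $|\gamma|<1$ and a function $w>0$ with $\tau L_tw\le w$. Put*

$$Q_s(u,v)=\tau\mathcal E_s(w^{-\gamma/2}u,w^{\gamma/2}v)+\langle u,v\rangle_s,\qquad |u|_1^2=\tau\mathcal E_t(u,u)+\langle u,u\rangle_t .$$

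*Then $Q_t(u,u)\ge(1-\gamma^2)|u|_1^2$ and $|Q_t(u,v)|\le10|u|_1|v|_1$. If $d(s,t)\le1$ and $d(s',t)\le1$, then, with an absolute constant $C$,*

$$|Q_s(u,v)-Q_{s'}(u,v)|\le C\,d(s,s')|u|_1|v|_1.$$

**Proof:** Orient each edge $\{x,y\}$ so that $\ell:=\frac12\log(w(x)/w(y))\ge0$. Put $D=u(x)-u(y)$ and $\tilde D=e^{-\ell}u(x)-e^{\ell}u(y)$. Then

$$(w(x)-w(y))\Big(\frac{u(x)^2}{w(x)}-\frac{u(y)^2}{w(y)}\Big)=D^2-\tilde D^2 .$$

So $\langle u^2/w,\,w-\tau L_tw\rangle_t\ge0$ says that $\tau\sum\varrho_t\tilde D^2\le|u|_1^2$. The same bound holds for $D$ by definition.

The edge contributes to $Q_t(u,v)$ the term

$$\tau\varrho_t(x,y)\,\big(u(x)-e^{\gamma\ell}u(y)\big)\big(v(x)-e^{-\gamma\ell}v(y)\big). \tag{5}$$

For $u=v$ the product of the brackets is $D^2-2u(x)u(y)(\cosh\gamma\ell-1)$. We have $\cosh\gamma\ell-1\le\gamma^2(\cosh\ell-1)$, and

$$D^2+\tilde D^2=(1+e^{-2\ell})u(x)^2+(1+e^{2\ell})u(y)^2-4u(x)u(y)\ge4|u(x)u(y)|(\cosh\ell-1).$$

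Summation gives the lower bound.

Next, $(e^\ell-e^{-\ell})u(y)=e^{-\ell}D-\tilde D$, and hence $|u(x)-e^{\pm\gamma\ell}u(y)|\le2|D|+|\tilde D|$. By the Cauchy–Schwarz inequality, the absolute values of the terms (5) add up to at most $9|u|_1|v|_1$. Together with (3) this proves the other two claims. □

## 3 Density Bounds for the Algorithm via Sobolev Inequalities

We begin with two lemmas on linear evolution equations. They replace the differential inequality used by Holley and Stroock (1988) and Löwe (1996).

Consider a finite dimensional real vector space with scalar product $\langle\cdot,\cdot\rangle$ and corresponding norm $|\cdot|_0$. Let $|\cdot|_1$ be a second Euclidean norm and let $|u|_{-1}=\sup_{v\ne0}\langle u,v\rangle/|v|_1$. Operator norms are written $|\cdot|_{i\to j}$. Let $A$ be an operator, not necessarily symmetric, such that for some $\kappa>0$

$$\langle Au,u\rangle\ge\kappa|u|_1^2,\qquad |A|_{1\to-1}\le1/\kappa. \tag{6}$$

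Put $S_r=e^{-rA}$, write $S_r^{(l)}$ for its derivatives in $r$, and let $S^{(-1)}_r=\int_0^rS_\sigma d\sigma$. In the next two lemmas the positive constants $c,C$ depend only on $\kappa$. The first lemma is standard semigroup theory.

**Lemma 3.1** *(a) For $i\in\{-1,0\}$, $j\in\{0,1\}$ and $-1\le l\le2$ we have $|S_r^{(l)}|_{i\to j}\le Cr^{-l-(j-i)/2}$.*

*(b) If $|a|_{0\to0}\le\delta$ and $|B|_{1\to-1}\le\delta$ with $\delta\le c$, then $|\exp(-(1-a)^{-1}(A+B))-S_1|_{0\to0}\le C\delta$.*

**Proof:** Complexify the space and put $N_z(u)^2=|z||u|_0^2+|u|_1^2$. By (6), $|\arg\langle Au,u\rangle|\le\arccos\kappa^2$. Hence $|\langle(z+A)u,u\rangle|\ge cN_z(u)^2$ on a sector $|\arg z|\le\pi/2+c$. There $(z+A)^{-1}$ is uniformly bounded from the dual norm of $N_z$ to $N_z$, which gives

$$|(z+A)^{-1}|_{i\to j}\le C|z|^{-1+(j-i)/2}.$$

Now (a) follows from $S_r^{(l)}=\frac1{2\pi \mathrm i}\int z^le^{rz}(z+A)^{-1}dz$, where the contour bounds the part of the sector outside the disc $|z|<1/r$.

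For (b), the operator $B-za$ has norm at most $\delta$ from $N_z$ to its dual. By a Neumann series, the resolvent $(z(1-a)+A+B)^{-1}(1-a)$ exists on the sector and differs from $(z+A)^{-1}$ by at most $C\delta/|z|$ in $|\cdot|_{0\to0}$. Integrate over the contour with $r=1$. □

The next lemma is where the integral (1) enters. It combines the integral of Young (1936) with Hölder estimates for analytic semigroups. Such a combination was used for equations with rough forcing by Gubinelli, Lejay and Tindel (2006).

**Lemma 3.2** *Let $a_t,B_t$, $0\le t\le1$, be operators with $a_0=B_0=0$ and*

$$|a_t-a_s|_{0\to0}\le\omega(|t-s|),\qquad |B_t-B_s|_{1\to-1}\le\omega(|t-s|),$$

*where $\omega$ is a modulus with $\Theta:=\Theta(\omega)\le c$. If $F$ is continuous and $\frac d{dt}[(1-a_t)F_t]=-(A+B_t)F_t$, then*

$$|F_1-S_1F_0|_0\le C\Theta|F_0|_0 .$$

**Proof:** We may assume $\Theta>0$.

*Step 1: a regular majorant.* In the manner of the frequency envelopes of Tao (2001), put

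$$\Omega(r)=r^{3/8}+\Theta^{-1}\sum_{j\ge0}\omega(2^{-j})\min\{(2^jr)^{1/8},(2^jr)^{3/8}\},\qquad\Psi(r)=r^{1/2}\Omega(r).$$

Then $\omega\le2\Theta\Omega$ on $(0,1]$. The function $r^{-1/8}\Omega(r)$ is nondecreasing and $r^{-3/8}\Omega(r)$ is nonincreasing. Moreover

$$2^{i/4}\Omega(2^{-i})=2^{-i/8}+\Theta^{-1}\sum_j2^{j/4}\omega(2^{-j})2^{-|i-j|/8}.$$

Convolution with a summable sequence is bounded on $\ell^2$, so

$$\sum_{i\ge0}2^{i/2}\Omega(2^{-i})^2\le C. \tag{7}$$

For a path $u$ write $[u]_{\varphi,i}=\sup_{s<t}|u_t-u_s|_i/\varphi(t-s)$, and let $\int u$ be its primitive vanishing at $0$. We work with

$$\mathcal N(u)=[u]_{\Omega,0}+\Big[\int u\Big]_{\Psi,1}.$$

*Step 2: convolutions.* For a smooth operator valued function $k$ on $[0,1]$ and a continuous path $u$ with $u_0=0$, define

$$(k*du)_t=k(0)u_t+\int_0^tk'(r)u_{t-r}\,dr.$$

Let $\varphi,\psi\in\{\Omega,\Psi\}$ satisfy $\psi(r)=r^\sigma\varphi(r)$, and suppose that $|k^{(l)}(r)|_{i\to j}\le Cr^{\sigma-l}$ for $l=0,1,2$. We claim that

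$$[k*du]_{\psi,j}\le C[u]_{\varphi,i}. \tag{8}$$

With $\delta=t-s>0$, the increment of $k*du$ from $s$ to $t$ equals

$$k(\delta)(u_t-u_s)+\int_0^\delta k'(r)(u_{t-r}-u_t)\,dr+(k(t)-k(s))u_s+\int_0^s(k'(r+\delta)-k'(r))(u_{s-r}-u_s)\,dr.$$

Let $[u]_{\varphi,i}\le1$. The first term has norm at most $C\psi(\delta)$. The third is bounded by $C(\psi(t)+\psi(s))$ if $s\le\delta$, and by $C\delta\psi(s)/s$ if $s>\delta$. Both integrals are bounded by

$$C\int_0^1\frac{\psi(r)}r\min\{1,\delta/r\}\,dr.$$

All these bounds are at most $C\psi(\delta)$, because $r^{-1/8}\psi(r)$ is nondecreasing and $r^{-7/8}\psi(r)$ is nonincreasing. This proves (8).

For a continuous path $G$ put $\mathcal KG=S*d(aG-\int BG)$. Its primitive is $S^{(-1)}*d(aG-\int BG)$. By Lemma 3.1(a), we can apply (8) to $S$ with $(i,j,\sigma)=(0,0,0)$ and $(-1,0,-\frac12)$, and to $S^{(-1)}$ with $(0,1,\frac12)$ and $(-1,1,0)$. This gives

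$$\mathcal N(\mathcal KG)\le C\Big([aG]_{\Omega,0}+\Big[\int BG\Big]_{\Psi,-1}\Big). \tag{9}$$

*Step 3: paths starting at zero.* Let $G_0=0$ and $\mathcal N(G)\le1$. Then $|G_t|_0\le\Omega(1)\le C$, and so $[aG]_{\Omega,0}\le C\Theta$.

Put $J=\int G$. Divide $[s,t]$ by points $r_m$ into $2^l$ intervals of length $\delta_l=2^{-l}\delta$, and let $\Sigma_l=\sum_mB_{r_m}(J_{r_{m+1}}-J_{r_m})$. These sums converge to $\int_s^tB_rG_r\,dr$. We have $|\Sigma_0|_{-1}\le C\Theta\Psi(\delta)$. The difference $\Sigma_l-\Sigma_{l-1}$ consists of $2^{l-1}$ products of an increment of $B$ with an increment of $J$. Hence

$$|\Sigma_l-\Sigma_{l-1}|_{-1}\le2^{l}\Theta\,\Omega(\delta_l)\Psi(\delta_l)=\Theta\,\delta\,\delta_l^{-1/2}\Omega(\delta_l)^2.$$

By (7) the sum over $l$ is at most $C\Theta\delta\le C\Theta\Psi(\delta)$. Thus (9) yields

$$\mathcal N(\mathcal KG)\le C\Theta\,\mathcal N(G)\qquad\text{whenever }G_0=0. \tag{10}$$

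*Step 4: the unperturbed path.* Let $|F_0|_0=1$ and $F^0_t=S_tF_0$. By Lemma 3.1(a), $|F^0_t-F^0_s|_0\le C\min\{1,\delta/s\}$. Since $a_0=0$,

$$|a_tF^0_t-a_sF_s^0|_0\le C\Theta\big(\Omega(\delta)+\Omega(s)\min\{1,\delta/s\}\big)\le C\Theta\,\Omega(\delta).$$

Since $B_0=0$, we also have $|B_rF_r^0|_{-1}\le C\Theta\,\Omega(r)r^{-1/2}$. This bound is nonincreasing in $r$, so its integral over an interval of length $\delta$ is at most $C\Theta\Psi(\delta)$. By (9), $\mathcal N(\mathcal KF^0)\le C\Theta$.

*Step 5: conclusion.* The path $g=(1-a)F$ solves $g'=-Ag-AaF-BF$. Variation of constants gives $F=F^0+\mathcal KF$. Hence $G=F-F^0$ satisfies $G_0=0$ and $G=\mathcal KF^0+\mathcal KG$.

The quantity $\mathcal N(G)$ is finite. Indeed, $F=(1-a)^{-1}g$ with $g$ Lipschitz and $|a_t|_{0\to0}\le1/2$, the dimension is finite, and $\Omega(r),\Psi(r)\ge r$. If $c$ is small, (10) and Step 4 now give $\mathcal N(G)\le C\Theta$. Finally $|G_1|_0\le\Omega(1)\mathcal N(G)$. □

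We return to the algorithm and compare it with a process whose energy is frozen.

**Lemma 3.3** *Let $t,\tau,\gamma,w$ be as in Lemma 2.1, and let $\|\cdot\|$ be the norm of $L^2(w^\gamma\pi_t)$. The following holds with constants depending only on $\gamma$.*

*(a) $\|(1-\tau L_t)e^{\tau L_t}u\|\le C\|u\|$ for all $u$.*

*(b) Suppose that $d(s',s'')\le\omega(|s'-s''|/\tau)$ on $[s,s+\tau]$ and that $\epsilon:=\Theta(\omega)+d(s,t)\le c$. Then*

$$\|f_{s+\tau}-e^{\tau L_t}f_s\|\le C\epsilon\|f_s\|.$$

**Proof:** Use the scalar product $\langle\cdot,\cdot\rangle_s$ and the norm $|\cdot|_1$ of Lemma 2.1. The operator $A=1-\tau w^{\gamma/2}L_sw^{-\gamma/2}$ represents $Q_s$. It satisfies (6) if $d(s,t)$ is small. Taking $s=t$, part (a) is the bound on $S_1^{(1)}$ in Lemma 3.1.

For (b), define for $0\le r\le1$

$$1-a_r=\pi_{s+r\tau}/\pi_s,\qquad\langle(A+B_r)u,v\rangle_s=Q_{s+r\tau}(u,v),\qquad F_r=e^{-r}w^{\gamma/2}f_{s+r\tau}.$$

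By (2), (3) and Lemma 2.1, Lemma 3.2 applies with the modulus $C\omega$. Since $\pi_s$ and $\pi_t$ are comparable, it proves the assertion with $e^{\tau L_s}$ in place of $e^{\tau L_t}$.

To exchange these operators, let $1-a=\pi_t/\pi_s$ and let $A+B$ represent $Q_t$. Then $(1-a)^{-1}(A+B)=1-\tau w^{\gamma/2}L_tw^{-\gamma/2}$, and Lemma 3.1(b) applies with $\delta=Cd(s,t)$. □

We can now state our hypotheses. Let $T>0$ and $2<p<\infty$, let $\omega$ be a modulus, and let $I$ be a time interval.

**(H1)** $d(s,t)\le\omega(|t-s|/T)$ for all $s,t\in I$ with $|t-s|\le T$.

**(H2)** $\|u-\langle u\rangle_t\|_{p,t}^2\le T\,\mathcal E_t(u,u)$ for all $t\in I$ and all $u:X\to\mathbb R$.

Hypotheses (A1) and (A2) of Löwe (1996) correspond to a linear $\omega$. Up to Theorem 3.7 we assume (H1), (H2) and $\Theta:=\Theta(\omega)<\infty$, and all times lie in $I$. For the rest of this section $c,C$ depend only on $p$, and $\nu:=2p/(p-2)$.

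We recall the bound of Nash (1958) for a frozen generator. Fix $t$ and $y$, and let $k_0=1_{\{y\}}/\pi_t(y)$ and $k_\sigma=e^{\sigma L_t}k_0$. Thus $[e^{\sigma L_t}u](y)=\langle k_\sigma,u\rangle_t$. Hölder's inequality gives $\|u\|_{2,t}^{2+4/\nu}\le\|u\|_{p,t}^2\|u\|_{1,t}^{4/\nu}$. So by (H2) the function $n(\sigma)=\|k_\sigma-1\|_{2,t}^2$ satisfies $n'\le-cT^{-1}n^{1+2/\nu}$. Hence $n(\sigma)\le C(T/\sigma)^{\nu/2}$ for every $y$, and the semigroup property gives

$$\|k_\sigma\|_\infty\le1+C(T/\sigma)^{\nu/2}. \tag{11}$$

**Lemma 3.4** *If $0<r\le1$ and $\Theta r^{1/4}\le c$, then*

$$\|f_t-e^{rTL_t}f_{t-rT}\|_\infty\le C\Theta r^{1/8}\sup_{t-rT\le s\le t}\|f_s\|_\infty .$$

**Proof:** Fix $y$ and put $E(\sigma)=\langle k_\sigma,f_{t-\sigma}\rangle_t$. This function is continuous, and we have to bound $E(0)-E(rT)$. For $\tau=2^{-l}rT$ with $l\ge1$,

$$E(\tau)-E(2\tau)=\langle k_\tau,\,f_{t-\tau}-e^{\tau L_t}f_{t-2\tau}\rangle_t. \tag{12}$$

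Choose

$$w=(1-\tau L_t)^{-1}k_0=\int_0^\infty e^{-\sigma}k_{\sigma\tau}\,d\sigma,\qquad\gamma=1-\frac1{2\nu}.$$

Then $w>0$, $\tau L_tw\le w$ and $\langle w^\gamma\rangle_t\le\langle w\rangle_t^\gamma=1$. By (4) and Lemma 3.3(b), the second factor in (12) has norm at most $C\Theta(\tau/T)^{1/4}\|f_{t-2\tau}\|_\infty$ in $L^2(w^\gamma\pi_t)$.

The first factor is $k_\tau=(1-\tau L_t)e^{\tau L_t}w$. Lemma 3.3(a) with $-\gamma$, Jensen's inequality, $\langle k_\sigma\rangle_t=1$ and (11) give

$$\langle k_\tau^2w^{-\gamma}\rangle_t\le C\langle w^{2-\gamma}\rangle_t\le C\int_0^\infty e^{-\sigma}\|k_{\sigma\tau}\|_\infty^{1-\gamma}\,d\sigma\le C(T/\tau)^{1/4}.$$

By the Cauchy–Schwarz inequality, (12) is at most $C\Theta(\tau/T)^{1/8}\|f_{t-2\tau}\|_\infty$ in absolute value. Sum over $l$. □

**Lemma 3.5** *For $0<\rho\le1$ and all $x,y\in X$,*

$$P_{s,s+\rho T}(x,y)\le C(1+\Theta)^{4\nu}\rho^{-\nu/2}\,\pi_{s+\rho T}(y).$$

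**Proof:** Start the process in $x$ at time $s$. Let $D$ be the supremum of $\rho'^{\,\nu/2}\|f_{s+\rho'T}\|_\infty$ over $0<\rho'\le\rho$, which is finite. Put $\sigma=c_0(1+\Theta)^{-8}$ with a small $c_0\le1/2$. Apply Lemma 3.4 at $t=s+\rho'T$ with $r=\sigma\rho'$. By (3) and (11), $\|e^{rTL_t}f_{t-rT}\|_\infty\le Cr^{-\nu/2}$. Therefore

$$D\le C\sigma^{-\nu/2}+C2^{\nu/2}\Theta\sigma^{1/8}D.$$

Choose $c_0$, depending only on $p$, so that the last coefficient is at most $1/2$. □

For the lower bound we use the logarithmic functional of Nash (1958), see also Fabes and Stroock (1986). We cannot differentiate $\pi_t$, so we integrate against an evolving law of the process, as Saloff-Coste and Zúñiga (2011) do. The stability that they assume is supplied here, for short times, by Lemma 3.4.

**Lemma 3.6** *There is a finite $K$, depending only on $p$ and an upper bound for $\Theta$, such that $P_{t-T,t}(x,y)\ge\pi_t(y)/K$ for all $x,y\in X$.*

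**Proof:** Choose $\rho\le1/4$ so that Lemma 3.4 holds for $r\le4\rho$ with $C\Theta r^{1/8}\le1/4$. Put $s=t-4\rho T$, and for $s\le r\le t$ let $\mu_r=\pi_sP_{s,r}$ and $h_r=\mu_r/\pi_r$. Since $h_s=1$, Lemma 3.4 gives $\|h_r-1\|_\infty\le\frac14\sup_{r'}\|h_{r'}\|_\infty$. Hence $\frac12\le h_r\le2$.

Fix $x,y$. For $s<r<t$ define the positive functions

$$v_r(z)=\frac{P_{s,r}(x,z)}{\mu_r(z)},\qquad g_r(z)=\frac{P_{r,t}(z,y)}{\mu_t(y)}.$$

Both have mean $1$ under $\mu_r$. By Lemma 3.5, both are bounded by some $K_1=K_1(p,\Theta)$ for $r\in[s+\rho T,t-\rho T]$.

Put $\mathcal G(r)=-\sum\mu_r\log v_r$ and $\tilde{\mathcal G}(r)=-\sum\mu_r\log g_r$. With $\chi(a)=e^a-1-a$, the forward and backward equations give

$$\mathcal G'=-\sum_{z\ne z'}\mu_r(z)q_r(z,z')\,\chi\Big(\log\frac{v_r(z)}{v_r(z')}\Big),\qquad\tilde{\mathcal G}'=\sum_{z\neq z'}\mu_r(z)q_r(z,z')\,\chi\Big(\log\frac{g_r(z')}{g_r(z)}\Big).$$

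Now $\chi\ge0$ and $\chi(a)+\chi(-a)\ge a^2$, and (H2) implies $\lambda_r\ge1/T$. Hence

$$-\mathcal G'\ge\tfrac12\mathcal E_r(\log v_r,\log v_r)\ge\frac1{4T}\mathrm{Var}_{\mu_r}(\log v_r).$$

For $r\in[s+\rho T,t-\rho T]$ the set $\{v_r\ge1/e\}$ has $\mu_r$-measure at least $1/(2K_1)$. On this set $\log v_r$ exceeds its mean by at least $\mathcal G-1$. Thus

$$\mathcal G'\le-\frac{((\mathcal G-1)^+)^2}{8K_1T}.$$

Integrating, we get $\mathcal G\le1+8K_1/\rho$ at the midpoint $r=s+2\rho T$. The same argument, run backwards in time, gives this bound for $\tilde{\mathcal G}$. At the midpoint, Jensen's inequality yields

$$\frac{P_{s,t}(x,y)}{\mu_t(y)}=\sum_z\mu_r(z)v_r(z)g_r(z)\ge e^{-2-16K_1/\rho}.$$

Finally use $\mu_t\ge\pi_t/2$ and $P_{t-T,t}=P_{t-T,s}P_{s,t}$. □

Together these lemmas give our main estimate.

**Theorem 3.7** *Assume (H1) and (H2) with $\Theta=\Theta(\omega)<\infty$. There is a constant $K$, depending only on $p$ and an upper bound for $\Theta$, such that for all $x,y\in X$ and all $s,t\in I$ with $t-s\ge T$,*

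$$\frac1K\le\frac{P_{s,t}(x,y)}{\pi_t(y)}\le K. \tag{13}$$

*If $\Theta\le1$, then moreover, with $C$ depending only on $p$,*

$$\Big|\frac{P_{s,t}(x,y)}{\pi_t(y)}-1\Big|\le C\big(\Theta+2^{-(t-s)/T}\big). \tag{14}$$

**Proof:** The law $P_{s,t}(x,\cdot)$ is a mixture of the laws $P_{t-T,t}(z,\cdot)$. So (13) follows from Lemmas 3.5 and 3.6.

In proving (14) we may, by (13), assume that $\Theta$ is small and that $n=\lfloor(t-s)/T\rfloor\ge2$. Start in $x$ at time $s$ and put $t_j=t-(n-j)T$. From time $t_1$ on, the density is bounded by $C$. Apply Lemma 3.3(b) on $[t_j,t_{j+1}]$ with $w=1$ and the generator frozen at $t_j$. Using $\lambda_{t_j}\ge1/T$ and (3), we obtain for $1\le j<n$

$$\|f_{t_{j+1}}-1\|_{2,t_{j+1}}\le\tfrac12\|f_{t_j}-1\|_{2,t_j}+C\Theta .$$

Hence $\|f_{t-T}-1\|_{2,t}\le C(2^{-n}+\Theta)$. By (11), a bound of the same form holds for $\|e^{TL_t}f_{t-T}-1\|_\infty$. Lemma 3.4 with $r=1$ completes the proof. □

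We next check the hypotheses for logarithmic cooling. Assume that for all $x\in X$ and $0\le s\le t$,

$$0\le U_t(x)\le M,\qquad\lambda_t\ge\lambda_*e^{-m\beta_t},\qquad|U_t(x)-U_s(x)|\le\omega_0\Big(\frac{t-s}{(1+s)^\alpha}\Big), \tag{15}$$

where $M,m,\lambda_*>0$, $0<\alpha\le1$, and $\omega_0$ is a modulus. For linear $\omega_0$ these are the conditions of Löwe (1996).

Let $\beta_t=b\log(1+t)$ with $0<b<\alpha/m$. Choose $p>2$ such that $\eta:=b(m+M(p-2)/p)<\alpha$, and put

$$T_t=\frac{(1+t)^\eta}{\lambda_*(\min\pi)^{(p-2)/p}},\qquad\xi_t=\frac{2T_t}{(1+t)^\alpha},\qquad\varepsilon_t=2\beta_t\,\Theta(\omega_0(\xi_t\,\cdot))+bM\xi_t.$$

**Theorem 3.8** *Assume (15) with $\Theta(\omega_0)<\infty$. For every starting point, and whenever $t\ge2T_t$ and $\varepsilon_t\le1$,*

$$\max_{y\in X}|f_t(y)-1|\le C\big(\varepsilon_t+2^{-t/(2T_t)}\big),$$

*where $C$ depends only on $p$. We always have $\varepsilon_t=O(t^{-(\alpha-\eta)/4}\log t)$. If $\omega_0(r)=C_0r^\theta$ with $\frac14<\theta\le1$, then $\varepsilon_t=O(t^{-\theta(\alpha-\eta)}\log t)$.*

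**Proof:** Take $I=[t/2,t]$ and $T=T_t$. As in Holley and Stroock (1988), (H2) follows from the bound on the spectral gap, because

$$\|u\|_{p,s}^2\le(\min\pi_s)^{-(p-2)/p}\|u\|_{2,s}^2,\qquad \min\pi_s\ge e^{-M\beta_s}\min\pi.$$

For $s\le s'$ in $I$ write $H_{s'}-H_s=\beta_{s'}(U_{s'}-U_s)+(\beta_{s'}-\beta_s)U_s$. Since $1+s\ge(1+t)/2$, (H1) holds with

$$\omega(r)=2\beta_t\omega_0(\xi_tr)+bM\xi_tr,$$

and $\Theta(\omega)\le\varepsilon_t$. Now apply (14). The rates follow from (4) and (1). □

The lower bound in (13) gives exponential tails for entrance times, however large the finite number $\Theta$ may be.

**Theorem 3.9** *Under the assumptions of Theorem 3.7, let $[s,s+nT]\subset I$ and $V\subset X$. Let $\tau_{V^c}$ be the first time from $s$ on at which the algorithm is outside $V$. Then, for every law of $Y_s$,*

$$P(\tau_{V^c}>s+nT)\le\prod_{j=1}^n\min\big\{K\pi_{s+jT}(V),\;1-K^{-1}\pi_{s+jT}(V^c)\big\}.$$

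**Proof:** The event requires $Y_{s+jT}\in V$ for $j=1,\dots,n$. Use the Markov property and both inequalities in (13). □

**Remarks 3.10**

1. For $\omega(r)=r^\theta$ the integral (1) is finite exactly when $\theta>1/4$. If $\omega(r)$ behaves like $r^{1/4}|\log r|^{-a}$ near $0$, it is finite exactly when $a>1/2$. In particular, Theorem 3.7 applies path by path, on bounded time intervals, to energies driven by fractional Brownian motions of Hurst index larger than $1/4$.

2. The Metropolis rule was used only through (3). Theorems 3.7 and 3.9 hold for any continuous family of irreducible reversible generators, with $d(s,t)$ defined as the smallest number satisfying (3).

## 4 Necessity of the Integral Condition

We superpose travelling waves of many wavelengths. To compute their joint effect exactly, we first prescribe a coordinate $\zeta$ in which the process is to have constant drift, and then solve for the energy. In this section the subscripts $x,y,s$ denote partial derivatives, and $C$ is an absolute constant.

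**Lemma 4.1** *Let $\omega$ be a modulus with $\Theta(\omega)=\infty$. Let $\Lambda\ge3$ and $0<\delta\le1/(2\omega(1))$. There are $v\in[\Lambda/3,\Lambda/2]$ and smooth functions $\mathcal H(x,s)$, $\zeta(x,s)$ on $\mathbb R^2$, periodic in $s$, such that*

$$\zeta_s+\zeta_{xx}-\mathcal H_x\zeta_x=v,\qquad|\zeta-x|\le\frac1{2\Lambda},\qquad\frac23\le\zeta_x\le2, \tag{16}$$

$$|\mathcal H|\le C\delta\omega(1),\qquad|\mathcal H(x,s)-\mathcal H(x,s')|\le C\delta\,\omega(|s-s'|). \tag{17}$$

**Proof:** *The amplitudes.* Let $\sigma_j$ be the slope of the chord of $\omega$ over $[4^{-j-1},4^{-j}]$ for $j\ge0$, and let $\sigma_{-1}=0$. By concavity $e_j:=4^{-j}(\sigma_j-\sigma_{j-1})\ge0$. Comparing slopes shows that $\sum_je_j\min\{1,4^jr\}$ is the piecewise linear interpolation of $\omega$ at the points $4^{-i}$, continued as a constant for $r\ge1$. It is therefore at most $\omega(r)$, and $\sum e_j=\omega(1)$. Evaluating at $r=4^{-i}$ gives

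$$2^{i/2}\omega(4^{-i})\le\sum_j2^{j/2}e_j\,2^{-|i-j|/2}.$$

The left side is not square summable, so $\sum2^je_j^2=\infty$. We can thus choose $0\le a_j\le\delta e_j$ with $\sum2^ja_j^2=\Lambda$, such that only finitely many $a_j$ are nonzero and $a_j=0$ for $2^j<\Lambda$. Then

$$\sum_ja_j\le\tfrac12,\qquad\tilde\omega(r):=\sum_ja_j\min\{1,4^jr\}\le\delta\omega(r).$$

*The functions.* Put $\vartheta_j=2^jy-4^js$ and

$$\Phi(y,s)=y+\sum_j2^{-j}a_j\sin\vartheta_j,\qquad v=\frac{\Lambda}{2+\sum a_j^2}.$$

Then $\frac12\le\Phi_y\le\frac32$. Let $\zeta(\cdot,s)$ be the inverse of $\Phi(\cdot,s)$. It satisfies the two bounds in (16). We have

$$\Phi_s\Phi_y+v\Phi_y^2=v+\sum_ja_j(2v-2^j)\cos\vartheta_j+\sum_{i,j}a_ia_j(v-2^j)\cos\vartheta_i\cos\vartheta_j .$$

By the choice of $v$, the constant term of this trigonometric polynomial vanishes. So it equals $W_y$, where

$$W=\sum_ja_j\frac{2v-2^j}{2^j}\sin\vartheta_j+\frac12\sum_{i,j}a_ia_j\frac{v-2^j}{2^i+2^j}\sin(\vartheta_i+\vartheta_j)+\frac12\sum_{i\ne j}a_ia_j\frac{v-2^j}{2^i-2^j}\sin(\vartheta_i-\vartheta_j).$$

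Define $G=-\log\Phi_y-W$ and $\mathcal H(x,s)=G(\zeta(x,s),s)$. At $y=\zeta(x,s)$,

$$\zeta_s=-\frac{\Phi_s}{\Phi_y},\qquad\zeta_x=\frac1{\Phi_y},\qquad\zeta_{xx}=-\frac{\Phi_{yy}}{\Phi_y^3},\qquad\mathcal H_x=-\frac{\Phi_{yy}}{\Phi_y^2}-\Phi_s-v\Phi_y.$$

This proves the equation in (16).

*Regularity in time.* Since $2v\le2^j$ whenever $a_j\ne0$, all fractions in $W$ are bounded by $2$ in absolute value. Group the terms of $W$ and of $\Phi_y-1$ by their largest index $l$. Each group is bounded by $Ca_l$, its $y$-derivative by $C2^la_l$, and its $s$-derivative by $C4^la_l$. This proves the first bound in (17). With $r=|s-s'|$ it also gives

$$|G(y,s)-G(y',s')|\le C\sum_la_l\min\{1,\,2^l|y-y'|+4^lr\}. \tag{18}$$

Take $y=\zeta(x,s)$ and $y'=\zeta(x,s')$. Then

$$|y-y'|\le2|\Phi(y,s')-\Phi(y,s)|\le4\sum_j2^{-j}a_j\min\{1,4^jr\}.$$

Splitting this sum at $j=l$ gives $2^l|y-y'|\le2\cdot4^lr+4\tilde\omega(r)$. So (18) is at most $C\tilde\omega(r)$, which proves the second bound in (17). □

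**Theorem 4.2** *Let $\omega$ be a modulus with $\Theta(\omega)=\infty$, and let $0<\varepsilon<1/4$. There are a finite path $X$ with nearest neighbour proposals, a number $T$, and a smooth periodic family $H_t$ with $|H_t|\le\varepsilon$, such that (H1) and (H2) hold on $[0,\infty)$ for every $p$, and such that for some $V\subset X$:*

*(a) $\pi_t(V)\le\varepsilon$ for all $t$;*

*(b) $P_{0,t}(x,V)\ge1-\varepsilon$ for all $x\in X$ and all $t\ge T$;*

*(c) $P(\tau_{V^c}\le T/\varepsilon)\le\varepsilon$ for a suitable starting point.*

**Proof:** Let $\delta$ be so small that the constants in (17) satisfy $C\delta\omega(1)\le\varepsilon$ and $4C\delta\le1$. We shall choose first $\Lambda$ and then $N$ large. Let $X=\{0,\frac1N,\dots,1\}$ and $q(x,x\pm\frac1N)=\frac12$, with holding at the end points. Then $\pi$ is uniform. Put

$$T=4N^2,\qquad s=\frac t{2N^2}=\frac{2t}T,\qquad H_t(x)=\mathcal H(x,s),\qquad V=X\cap[1-\tfrac\varepsilon4,1].$$

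Hypothesis (H1) follows from (17) and $\omega(2r)\le2\omega(r)$. Since $|H_t|\le1/4$, every edge has $\varrho_t\ge e^{-1/2}/(2(N+1))$. So for $N\ge5$,

$$\|u-\langle u\rangle_t\|_\infty^2\le N\sum_{x<1}\big(u(x+\tfrac1N)-u(x)\big)^2\le4N^2\mathcal E_t(u,u),$$

which gives (H2). For large $N$, (a) holds as well.

Let $\theta=v/8$, $Z=\theta(\zeta-1+1/\Lambda)$ and $F=\cosh Z$. For $0\le x\le1$ we have $-\theta\le Z\le3/32$. By (16),

$$F_s+F_{xx}-\mathcal H_xF_x=\theta v\sinh Z+\theta^2\zeta_x^2\cosh Z\le\theta v\big(e^Z-\tfrac12F\big)\le\theta v\big(\tfrac32-\tfrac12F\big).$$

The move from $x$ to $x\pm\frac1N$ is accepted with probability $1-(\pm\mathcal H_x)^+/N+O(N^{-2})$. At interior points Taylor's formula therefore gives

$$2N^2L_tF=F_{xx}-\mathcal H_xF_x+O(1/N),$$

uniformly in $x$ and $s$. Moreover $F_x<0$ at $x=0$ and $F_x>0$ at $x=1$, uniformly in $s$. So at the end points $2N^2L_tF\to-\infty$ uniformly as $N\to\infty$. For large $N$ we obtain, on all of $X$,

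$$F_s+2N^2L_tF\le\theta v\big(2-\tfrac12F\big). \tag{19}$$

By Dynkin's formula, $EF(Y_t,s)\le4+e^{\theta-\theta vs/2}\le5$ for $s\ge2$, that is, for $t\ge T$. If $\Lambda\ge12/\varepsilon$, then $F\ge\frac12e^{\theta\varepsilon/8}$ outside $V$. Hence

$$P(Y_t\notin V)\le10e^{-\theta\varepsilon/8}\qquad(t\ge T).$$

By (19), $F(Y_t,s)-2\theta vs$ is a supermartingale. Start in $x=1$, where $F\le2$. Optional stopping gives

$$P(\tau_{V^c}\le T/\varepsilon)\le2(2+4\theta v/\varepsilon)e^{-\theta\varepsilon/8}.$$

Both bounds tend to $0$ as $\Lambda\to\infty$. This proves (b) and (c). □

**Remark 4.3** In these examples $\|f_t\|_{2,t}\ge(1-\varepsilon)/\sqrt\varepsilon$ and $\min f_t\le\varepsilon/(1-\varepsilon)$ for all $t\ge T$. Thus the following three bounds, each required with a constant depending only on $p$ and $\omega$, are all equivalent to $\Theta(\omega)<\infty$: an $L^2$-bound on the density, a pointwise upper bound, and a pointwise lower bound. The equivalence concerns bounds that are uniform in the state space. The paths in Theorem 4.2 grow as $\varepsilon\to0$, and we do not claim that the condition is necessary for convergence on one fixed $X$.
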